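# Arbitrarily Tight Bounds on Nonconvex Singularly Perturbed Optimal Control Problems with a Hyperbolic Fast Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct upper and lower bounds of every order on the global optimal value $V(\epsilon)$ of a nonlinear, nonconvex, singularly perturbed optimal control problem. The control is unconstrained and enters the dynamics linearly and the cost quadratically. We assume that the fast dynamics is contracting, that optimal controls are uniformly bounded, and that the frozen fast problems are strictly dissipative with respect to one continuous family of hyperbolic equilibria or hyperbolic periodic orbits. No uniqueness or second-order condition is imposed on the slow problem or on the boundary layers. For each $N$, a minimisation problem whose dimension is independent of $N$ and $\epsilon$ gives $V(\epsilon)$ up to $O(\epsilon^{N+1})$ and leads to primal and dual bounds whose gap has the same order. In the periodic case this problem has one integer variable, the number of fast cycles. In that case, for almost every initial state and linear perturbation of the terminal cost, $V(\epsilon)$ has no expansion in powers of $\epsilon$ with remainder $o(\epsilon^2)$, because its second-order coefficient oscillates with $1/\epsilon$. In the equilibrium case with analytic data, $V(\epsilon)$ always has an expansion in rational powers of $\epsilon$.

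## I. Introduction

In a singularly perturbed optimal control (SPOC) problem, some states evolve on a time scale $\epsilon$ that is short compared with the horizon. The optimality system is then stiff, and one would like to recover the optimal value $V(\epsilon)$ from equations that do not contain $\epsilon$. For the linear-quadratic regulator, O'Malley and Kung [3] did this with a power series. Howe and Parpas [1], continuing their work in [2], inserted that series into a primal and a dual problem and obtained bounds

$$
\chi_l^N(\epsilon)\le V(\epsilon)\le \chi_u^N(\epsilon),\qquad \chi_u^N(\epsilon)-\chi_l^N(\epsilon)=O(\epsilon^{N+1}), \tag{1}
$$

in which the inequalities are not restricted to small $\epsilon$. We ask whether (1) survives without convexity.

There are two obstacles. First, an asymptotic expansion describes one extremal, which need not be a global minimiser. Second, it may be optimal to keep the fast states oscillating, and then setting $\epsilon=0$ does not even give the correct limit.

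Higher-order expansions for nonlinear problems are given in [4]–[8]. They are built around a fast equilibrium and a chosen solution of the reduced problem. Oscillations are handled by averaging [9]–[11], which identifies the limit of $V(\epsilon)$ and produces asymptotically optimal controls. To our knowledge, no approximation of arbitrary order was known when the optimal fast motion oscillates.

We prove (1) when the frozen fast problems have a single continuous family of optimal regimes, consisting either of hyperbolic equilibria or of hyperbolic periodic orbits. The hypotheses, which also include contraction of the fast dynamics and bounded optimal controls, are listed in Section II. The slow problem and the boundary layers may have several minimisers, continua of minimisers, or conjugate points.

In the periodic case the bounds cannot come from a series. For almost all boundary data we show that

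$$
V(\epsilon)=V_0+\epsilon V_1+\epsilon^2\min_{1\le i\le J}\Big[c_i+\frac{\kappa_i}{2}\operatorname{dist}\Big(\frac{s_i}{\epsilon}+\beta_i,\mathbb Z\Big)^2\Big]+O(\epsilon^3), \tag{2}
$$

with $s_i,\kappa_i>0$. Each boundary layer prefers a particular phase of the oscillation, so a whole number of cycles must fit between the two layers. The last term is the price of adjusting the frequency to achieve this.

The closest result to (2) that we know is due to Chen and Zhu [12]. They prove that the Lax–Oleinik semigroup converges at the optimal rate $1/t$ when the Aubry set consists of hyperbolic periodic orbits. In our scaling this corresponds to a remainder $O(\epsilon^2)$ for an autonomous problem with no slow variables. Here the fast motion is coupled to controlled slow states, the second-order term is identified, and all higher orders are obtained.

The proof has three parts. A turnpike argument shows that every global minimiser follows the optimal regime outside two layers. Passing to a return map then lets us treat both cases by the boundary function method of Vasil'eva and Butuzov [13]. Finally, we minimise over all formal solutions that nearly satisfy the boundary conditions. This family contains an approximation of every minimiser, and each of its members yields an admissible control. We therefore never have to solve a possibly degenerate boundary value problem.

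Section II formulates the problems and Section III states the theorems. Section IV constructs the reduced problem, Section V contains the proofs on the primal side, and Section VI constructs the dual bound. Section VII works out two examples.

## II. Formulation of the primal and dual problems

Write $z=(x,y)\in\mathbb R^m\times\mathbb R^n$, $F=(f,g)$, $b^T=[b_1^T,b_2^T]$ and $E_\epsilon=\operatorname{diag}(I_m,\epsilon I_n)$. For $\epsilon\in(0,1]$ the primal problem is

$$
\begin{cases}
\underset{u\in L^2}{\text{minimise}} & \displaystyle J_{\mathbf P}(u)=\int_{t_0}^1\Big(\ell(t,z)+\tfrac12|u|^2\Big)dt+\pi(z(1)),\\[2mm]
\text{subject to} & \displaystyle E_\epsilon\frac{dz}{dt}=F(t,z)+b(t,z)u,\qquad z(t_0)=z_0,
\end{cases}
\tag{P}
$$

where $\pi(z)=\pi_0(x)+\epsilon\,(\pi_1(z)+\eta\cdot y)$. We allow $t_0\in[0,1]$, $z_0=(x_0,y_0)$ in a fixed closed ball $\Omega$, and $|\eta|\le1$. The vector $\eta$ matters only in statements about almost all data. The optimal value is $V(t_0,z_0,\epsilon)$, written $V(\epsilon)$ when $t_0=0$.

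Set $H=\ell+\frac12|u|^2+\chi\cdot(F+bu)$, with co-state $\chi=(p,q)$. Its minimum over $u$ is attained at $u^*=-b^T\chi$ and equals

$$
h=\ell+\chi\cdot F-\tfrac12|b^T\chi|^2 .
$$

Let $v$ be the accumulated running cost, and let a prime denote differentiation in the fast time $\tau=(t-t_0)/\epsilon$. By the minimum principle, optimal processes satisfy

$$
t'=\epsilon,\quad x'=\epsilon h_p,\quad p'=-\epsilon h_x,\quad v'=\epsilon\big(\ell+\tfrac12|u^*|^2\big),\quad y'=h_q,\quad q'=-h_y, \tag{3}
$$

and $E_\epsilon\chi=\nabla\pi(z)$ at $t=1$. Put $X=(t,x,p)$ and $Y=(y,q)$. At $\epsilon=0$, (3) is a Hamiltonian system for $Y$ with parameter $X$, which we call the *frozen system*.

We make four assumptions.

**(a)** The data are smooth for all $z$ and for $t$ in a neighbourhood of $[0,1]$. The derivatives $F_z$ and $b_z$ are bounded, and $b_2$ does not depend on $y$. There is $\alpha>0$ with $\zeta\cdot g_y\zeta\le-\alpha|\zeta|^2$ everywhere.

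**(b)** Optimal controls exist and are bounded in $L^\infty$, uniformly in $\epsilon,t_0,z_0,\eta$.

By Lemma 5.1, optimal states and co-states are then uniformly bounded. Let $\mathcal X$ be a compact contractible set, for example a box, containing $X$ along all optimal processes.

**(c)** For each $X\in\mathcal X$ there are a solution $\bar Y(X,\tau)=(\bar y,\bar q)$ of the frozen system and a function $S_X\in C^3(\mathbb R^n)$ such that $\bar q=\nabla S_X(\bar y)$. The function $y\mapsto h(X,y,\nabla S_X(y))$ attains its global minimum $\bar h(X)$ exactly on the orbit of $\bar y$.

**(d)** The point $\bar Y(X,0)$ depends continuously on $X$, and one of the following holds.

- *Steady case.* Every $\bar Y(X,\cdot)$ is an equilibrium with no eigenvalue on the imaginary axis.
- *Oscillatory case.* Every $\bar Y(X,\cdot)$ is a nonconstant periodic solution with exactly two Floquet multipliers on the unit circle, counted with multiplicity. Its least period $T(X)$ is continuous.

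We denote the orbit of $\bar Y(X,\cdot)$ by $\Gamma_X$. We put $\mathbb T=\mathbb R$ in the steady case and $\mathbb T=\mathbb Z$ in the oscillatory case.

*Remark 1.* Given (a), assumption (b) holds if $b$ is independent of $z$ and $\ell_z,\nabla\pi_0,\nabla\pi_1$ are bounded. Existence follows by the direct method. The co-state equation has bounded coefficients, so the argument of Lemma 5.1 bounds $\chi$ and hence $u^*$.

*Remark 2.* Assumption (c) is strict dissipativity [14] with storage function $S_X$. No regularity of $S_X$ in $X$ is required. Bernard [15] constructs such functions for Tonelli Hamiltonians whose Aubry set consists of finitely many hyperbolic orbits. The linear-quadratic problem of [1], with coefficients independent of $\epsilon$, belongs to the steady case. There $S_X$ is linear and (d) is the eigenvalue condition of [1].

For $t_0=0$, let $\Omega_0$ be a compact set containing the optimal trajectories from $z_0$. We use the dual problem of Krotov [16]:

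$$
\begin{aligned}
\underset{\varphi\in C^1}{\text{maximise}}\quad J_{\mathbf D}(\varphi)={}&\varphi(0,z_0)+\int_0^1\min_{z\in\Omega_0}\big[\varphi_t+h(t,z,E_\epsilon^{-1}\varphi_z)\big]dt\\
&+\min_{z\in\Omega_0}\big[\pi(z)-\varphi(1,z)\big].
\end{aligned}
\tag{D}
$$

Integrating $d\varphi/dt$ along an optimal trajectory gives

$$
J_{\mathbf D}(\varphi)\le V(\epsilon)\le J_{\mathbf P}(u)\qquad\text{for all }\varphi,\ u\text{ and }\epsilon\in(0,1]. \tag{4}
$$

For linear-quadratic data, $\varphi$ linear in $z$, and minima taken over all $z$, this is the dual functional of [1].

## III. Main results

Assumptions (a)–(d) are in force throughout.

**Theorem 3.1.** *There are a compact set $\Theta$ of points $(\theta,s)$, in a Euclidean space of dimension at most $2(m+n)+5$, and smooth functions $\mathcal B_j,\mathcal C_j$, $j\ge0$, all independent of $\epsilon$, with the following property. For every integer $N\ge0$ and all sufficiently small $\epsilon$, the problem*

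$$
\begin{cases}
\text{minimise} & \sum_{j=0}^{N+1}\epsilon^j\mathcal C_j(\theta,s),\\[1mm]
\text{subject to} & \big|\sum_{j=0}^{N+1}\epsilon^j\mathcal B_j(\theta,s)\big|\le\epsilon^{N+1},\quad(\theta,s)\in\Theta,\quad s\in\epsilon\mathbb T
\end{cases}
\tag{5}
$$

*is feasible. Its value $V^N$, and a control $u^N$ constructed from any of its minimisers, satisfy*

$$
|V-V^N|\le C_N\epsilon^{N+1},\qquad 0\le J_{\mathbf P}(u^N)-V\le C_N\epsilon^{N+1}.
$$

*These statements are uniform for $z_0\in\Omega$, $|\eta|\le1$ and $0\le t_0\le1-\epsilon\log^2\epsilon$. For $t_0=0$, the limit $V_0=\lim_{\epsilon\to0}V(\epsilon)$ exists and $V(\epsilon)=V_0+O(\epsilon)$.*

In the remaining theorems $t_0=0$.

**Theorem 3.2.** *Suppose that $\Omega_0$ lies in the interior of $\Omega$ and contains the optimal trajectories from $z_0$ for all $\epsilon$. For every $N$ there are controls $u^N$ and smooth functions $\varphi^N$, depending on $\epsilon$, such that*

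$$
J_{\mathbf D}(\varphi^N)\le V(\epsilon)\le J_{\mathbf P}(u^N)\quad\text{for all }\epsilon\in(0,1],
$$

$$
J_{\mathbf P}(u^N)-J_{\mathbf D}(\varphi^N)=O(\epsilon^{N+1})\quad\text{as }\epsilon\to0.
$$

*For small $\epsilon$, $u^N$ is the control of Theorem 3.1. The function $\varphi^N$ is obtained by smoothing $V^{2N+2}$, completed by the exact value function on a terminal interval of length $\epsilon\log^2\epsilon$.*

The next two theorems determine, outside a null set of data, when $V(\epsilon)$ has an expansion of the kind used in [1], [3].

**Theorem 3.3 (oscillatory case).** *For all $(z_0,\eta)$ outside a closed set of measure zero, there are finitely many numbers $s_i>0$, a number $\delta>0$, and smooth functions $\Psi_{ij}$ such that, for every $N$,*

$$
V(\epsilon)=\min_i\ \min_{L\in\mathbb Z,\ |\epsilon L-s_i|\le\delta}\ \sum_{j=0}^N\epsilon^j\Psi_{ij}(\epsilon L)+O(\epsilon^{N+1}). \tag{6}
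$$

*After discarding some indices $i$, formula (2) holds with all $\kappa_i>0$. The quotient $(V(\epsilon)-V_0-\epsilon V_1)/\epsilon^2$ is bounded and has no limit. Hence no finite sum of real powers of $\epsilon$ approximates $V(\epsilon)$ with error $o(\epsilon^2)$.*

**Theorem 3.4 (steady case).**

*(a) For all $(z_0,\eta)$ outside a closed set of measure zero, $V(\epsilon)$ has a complete asymptotic expansion in integer powers of $\epsilon$.*

*(b) If the data are real analytic, then for every $(z_0,\eta)$ there is a complete asymptotic expansion $V(\epsilon)\sim V_0+\sum_jc_j\epsilon^{r_j}$. The exponents $1\le r_1<r_2<\cdots$ are rational, and they tend to infinity if there are infinitely many.*

## IV. Construction of the reduced problem

A function is called smooth on a compact set if it is smooth on a neighbourhood of that set. All coefficient functions constructed below are analytic when the data are.

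### A. A common form for the two cases

In the steady case put $w=(X,v)$. By the implicit function theorem, the equilibria extend to a smooth family $\hat Y(w)$ for $X$ near $\mathcal X$.

In the oscillatory case put $w=(X,v,e)$, where $e=h(X,Y)$. Along (3) we have $e'=\epsilon h_t$. Approximate $\partial_\tau\bar Y(X,0)$ and $\bar Y(X,0)$ on $\mathcal X$ by polynomials $\nu(X)$ and $Y^\circ(X)$, and define

$$
\Sigma=\{\nu(X)\cdot(Y-Y^\circ(X))=0\}.
$$

After a small continuous shift of the time origin, $\Gamma_X$ crosses $\Sigma$ transversally at $\bar Y(X,0)$. Near these points (3) has a return map to $\Sigma$, with return time near $T(X)$, which is smooth in the point and in $\epsilon$. At $\epsilon=0$ this map preserves $w$. By (d), it has a hyperbolic fixed point $\hat Y(w)$ on each level set of $w$ with $X$ near $\mathcal X$ and $e$ near $\bar h(X)$.

Let $W_*$ be the set of $w$ with $X\in\mathcal X$ and $|v|\le C_0$, and with $e=\bar h(X)$ in the oscillatory case. Here $C_0$ bounds $v$ along optimal processes. Let $W$ be a sufficiently small neighbourhood of $W_*$ that is a finite union of closed balls.

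The stable and unstable subspaces at $\hat Y(w)$ each have dimension $n$ in the steady case and $n-1$ in the oscillatory case. Since $\mathcal X$ is contractible, they have continuous bases over $W_*$. Approximating these bases by polynomials and applying the spectral projections gives smooth bases over $W$. Let $\xi=(\xi_s,\xi_u)$ be the coordinates, in these bases, of the orthogonal projection of $Y-\hat Y(w)$ onto the sum of the two subspaces.

In the coordinates $Z=(w,\xi)$, the flow in the steady case and the return map in the oscillatory case both read

$$
Dw=\epsilon\,\Phi(w,\xi,\epsilon),\qquad D\xi=G(w,\xi,\epsilon),\qquad G(w,0,0)=0. \tag{7}
$$

The independent variable is $k\in\mathbb T$. The operator $D$ is the derivative if $\mathbb T=\mathbb R$ and the forward difference if $\mathbb T=\mathbb Z$. In the latter case, integrals in $k$ mean sums.

The matrix $A(w)=G_\xi(w,0,0)$ is block diagonal and invertible. Lyapunov's equation gives norms, smooth in $w$, in which $D\xi=A(w)\xi$ contracts $\xi_s$ and expands $\xi_u$ at an exponential rate $2\lambda>0$. The *reduced system* is

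$$
\frac{d\bar w_0}{d\sigma}=\Phi(\bar w_0,0,0),\qquad \sigma=\epsilon k. \tag{8}
$$

Along (8), $dt/d\sigma$ equals $1$ or the period of the frozen orbit. In particular, it lies between two positive constants.

### B. Formal solutions

Suppose that the solution of (8) with $\bar w_0(0)=w^\circ$ stays in $W$ on $[0,s]$. Let $L=s/\epsilon$ and $|a_\pm|\le r$, where $r$ is a small constant. We solve (7) formally under the conditions

$$
w(0)=w^\circ,\qquad \xi_s(0)=a_-,\qquad \xi_u(L)=a_+. \tag{9}
$$

As in [13], we take

$$
Z^M(k)=\bar Z(\epsilon k)+Z^-(k)+Z^+(k-L),
$$

$$
\bar Z=\sum_{j=0}^M\epsilon^j(\bar w_j,\bar\xi_j),\qquad Z^\pm=\sum_{j=0}^M\epsilon^j(w_j^\pm,\xi_j^\pm),
$$

with $\bar\xi_0=0$ and $w_0^\pm=0$. We require $\bar Z$ to satisfy (7) order by order at fixed $\sigma$. We require $\bar Z(\epsilon k)+Z^-(k)$ to do so at fixed $k\ge0$, and $\bar Z(s+\epsilon k)+Z^+(k)$ at fixed $k\le0$. The layer terms must decay.

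The leading initial layer solves

$$
D\xi_0^-=G(w^\circ,\xi_0^-,0),\qquad \xi^-_{0,s}(0)=a_-.
$$

The operator $\xi\mapsto(D\xi-A(w^\circ)\xi,\ \xi_s(0))$ has a uniformly bounded inverse in the norms $\sup_k e^{\lambda'k}|\cdot|$, $\lambda/2\le\lambda'\le\lambda$. The inverse is obtained by integrating $\xi_s$ from $0$ and $\xi_u$ from infinity. For small $r$, the implicit function theorem therefore gives a solution with $|\xi_0^-(k)|\le Cre^{-\lambda k}$, smooth in $(w^\circ,a_-)$. The linearisation at this solution is invertible in the same norms.

For $j\ge1$ the coefficients are found in the following order.

1. Because of the factor $\epsilon$ in (7), $Dw_j^\pm$ is determined by terms of lower index. Integration from infinity gives $w_j^\pm$.
2. Since $G_w(w,0,0)=0$, the vector $A(\bar w_0)\bar\xi_j$ is determined by terms of lower index. This gives $\bar\xi_j$.
3. The function $\bar w_j$ solves an inhomogeneous linearisation of (8), with $\bar w_j(0)=-w_j^-(0)$.
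4. The function $\xi_j^-$ solves an inhomogeneous linearisation of the layer equation, with $\xi^-_{j,s}(0)=-\bar\xi_{j,s}(0)$.

The terms $\xi_j^+$ are constructed in the same way at $\bar w_0(s)$, with $\xi_{0,u}^+(0)=a_+$ and $\xi^+_{j,u}(0)=-\bar\xi_{j,u}(s)$.

Each forcing term in a layer equation is bounded by a polynomial in $k$ times previously found layer terms. Decreasing $\lambda'$ slightly at each step shows that all layer terms are $O(e^{-\lambda|k|/2})$. All coefficients are smooth in $(w^\circ,a_\pm,s)$ and do not depend on $M$.

**Lemma 4.1.** *Let $r$ be sufficiently small. Fix $M\ge1$ and $c>0$, and let $L\in\mathbb T$ satisfy $L\ge c\log^2\epsilon$. For small $\epsilon$ the following hold uniformly.*

*(i) $Z^M$ satisfies (7) and (9) with errors $O(\epsilon^{M+1})$.*

*(ii) Let $Z$ solve (7) on $[0,L]$, with $|\xi|\le r$ and with $w$ in a fixed compact subset of the interior of $W$. Define $w^\circ,a_\pm$ by (9). Then $\bar w_0$ stays in $W$ on $[0,\epsilon L]$, $w(k)=\bar w_0(\epsilon k)+O(\epsilon)$, and $Z=Z^M+O(\epsilon^M)$.*

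*Proof.* (i) For $k\le L/2$ the terminal layer is $O(e^{-\lambda L/4})$, which is smaller than every power of $\epsilon$. The residual of $\bar Z$ is $O(\epsilon^{M+1})$ by Taylor's formula. The additional residual due to $Z^-$ has vanishing Taylor coefficients through order $M$. Its next derivative in $\epsilon$ is bounded by a polynomial in $k$ times $e^{-\lambda k/2}$, so this residual is also $O(\epsilon^{M+1})$. The range $k\ge L/2$ is treated in the same way, and (9) holds by construction up to the distant layer.

(ii) We first record a standard dichotomy estimate; see also [17]. Suppose that $D\zeta=\tilde A(k)\zeta+\psi$, where $|\tilde A(k)-A(w(k))|\le r_0$. The perturbation of $A$ and the variation of the norms along $w(k)$ act as a forcing of size $C(r_0+\epsilon)|\zeta|$. Integrating $\zeta_s$ forwards and $\zeta_u$ backwards gives

$$
|\zeta(j)|\le C\Big(e^{-2\lambda j}|\zeta_s(0)|+e^{-2\lambda(L-j)}|\zeta_u(L)|+\int_0^Le^{-2\lambda|j-i|}\big((r_0+\epsilon)|\zeta(i)|+|\psi(i)|\big)di\Big).
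$$

Multiply by $e^{-\lambda|k-j|}$ and take the supremum over $j$. For small $r_0+\epsilon$ the term containing $\zeta(i)$ is absorbed, leaving

$$
|\zeta(k)|\le C\Big(e^{-\lambda k}|\zeta_s(0)|+e^{-\lambda(L-k)}|\zeta_u(L)|+\sup_je^{-\lambda|k-j|}|\psi(j)|\Big). \tag{10}
$$

Apply (10) to $\xi$, with $r_0=O(r)$ and $\psi=O(\epsilon)$. It gives $|\xi(k)|\le C(\epsilon+e^{-\lambda k}+e^{-\lambda(L-k)})$. The quantity $\epsilon L$ is bounded, because $t$ is bounded and increases at a rate comparable to $\epsilon$. Gronwall's inequality now gives $w(k)=\bar w_0(\epsilon k)+O(\epsilon)$ as long as $\bar w_0$ remains in $W$, and hence on the whole interval.

Let $(\Delta w,\Delta\xi)=Z-Z^M$ and $\|\cdot\|=\sup_ke^{-\gamma\epsilon k}|\cdot|$, where $\gamma\epsilon\le\lambda$. Part (i), estimate (10) and integration of the equation for $\Delta w$ give

$$
\|\Delta\xi\|\le C\|\Delta w\|+O(\epsilon^{M+1}),\qquad
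\|\Delta w\|\le\frac C\gamma\big(\|\Delta w\|+\|\Delta\xi\|\big)+O(\epsilon^M).
$$

A sufficiently large constant $\gamma$ completes the proof. ∎

### C. The reduced problem

Let $\theta=(w^\circ,a_-,a_+,\tau_-,\tau_+)$. Follow (3) backwards for time $\tau_-$ from the point with coordinates $\bar Z(0)+Z^-(0)$. Follow it forwards for time $\tau_+$ from the point with coordinates $\bar Z(s)+Z^+(0)$. We call these the *end arcs*, and denote their far endpoints by $(t_\pm,z_\pm,\chi_\pm,v_\pm)$. Define

$$
\mathcal B(\theta,s,\epsilon)=(t_--t_0,\ z_--z_0,\ v_-,\ t_+-1),\qquad
\mathcal C(\theta,s,\epsilon)=v_++\pi(z_+).
$$

The set $\Theta$ consists of the $(\theta,s)$ for which

$$
s\ge0,\qquad \bar w_0([0,s])\subset W,\qquad |a_\pm|\le r,\qquad 0\le\tau_\pm\le\tau^*,
$$

and both end arcs at $\epsilon=0$ satisfy $|Y|\le R$. Here $R-1$ bounds $|Y|$ along optimal processes, and $\tau^*$ is fixed in Section V-C.

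The set $\Theta$ is compact, and $\mathcal B,\mathcal C$ are smooth near $\Theta\times\{0\}$, with $s$ treated as a real variable. Their Taylor coefficients in $\epsilon$ of order $j\le M$ do not depend on $M$. These are the functions $\mathcal B_j,\mathcal C_j$ in (5).

## V. Proofs of main theorems

### A. Approximate trajectories

For a given control, the state equations in fast time are

$$
t'=\epsilon,\qquad x'=\epsilon(f+b_1u),\qquad v'=\epsilon\big(\ell+\tfrac12|u|^2\big),\qquad y'=g+b_2u. \tag{11}
$$

We use the norm $|(t,x,v,y)|_\epsilon=|t|+|x|+|v|+\epsilon|y|$.

A *chain* is a piecewise $C^1$ curve $(t,x,v,y)$ on $[0,\tau_e]$, possibly with jumps, together with a control $u$. We require $\tau_e=O(1/\epsilon)$, and the curve and control must lie in fixed compact sets. Its *defect* $d$ is the sum of four quantities, measured in $|\cdot|_\epsilon$:

- the distance of its initial point from $(t_0,x_0,0,y_0)$;
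- the total size of its jumps;
- the integral of its residual in (11);
- the error $|t(\tau_e)-1|$ in the final time.

We regard $u$ as a control for (P) by cutting it off at time $1$ or extending it by zero.

**Lemma 5.1.** *(i) Uniformly bounded controls give uniformly bounded states and co-states.*

*(ii) If a chain has sufficiently small defect $d$, the solution of (11) from $(t_0,x_0,0,y_0)$ stays within $Cd$ of it in $|\cdot|_\epsilon$, and*

$$
J_{\mathbf P}(u)=v(\tau_e)+\pi(z(\tau_e))+O(d).
$$

*Proof.* By (a),

$$
|x|'\le C\epsilon(1+|x|+|y|),\qquad |y|'\le-\alpha|y|+C(1+|x|).
$$

Thus $\mu=|x|+C\epsilon|y|/\alpha$ satisfies $\mu'\le C'\epsilon(1+\mu)$. This bounds $x$, and the second inequality then bounds $y$. In reversed time, $(p,q)$ satisfies the same inequalities. This proves (i).

For (ii), apply this argument to the difference between the solution and the chain. The variables $(t,x,v)$ take the place of $x$, and the residuals take the place of the constant terms. Gronwall's inequality, with the jumps added, gives the first claim. The true time at $\tau_e$ is $1+O(d)$. During a time $O(d)$, the quantities $v$, $x$ and $\epsilon y$ change by $O(d)$. The second claim follows from the form of $\pi$. ∎

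Using an optimal process for neighbouring initial data as a chain, we obtain

$$
|V(t_0,z_0,\epsilon)-V(\tilde t_0,\tilde z_0,\epsilon)|\le C\big(|t_0-\tilde t_0|+|x_0-\tilde x_0|+\epsilon|y_0-\tilde y_0|\big). \tag{12}
$$

### B. Location of the global minimisers

**Lemma 5.2.** *For each $r'>0$ there is $\tau_1\ge1$ such that, for small $\epsilon$, every optimal process satisfies $\operatorname{dist}(Y,\Gamma_X)\le r'$ for $t_0+\epsilon\tau_1\le t\le1-\epsilon\tau_1$.*

*Proof.* Otherwise there are $\epsilon_j\to0$, optimal processes, and times $t_j$ at which the distance exceeds $r'$, while the fast times from $t_j$ to both ends of the horizon tend to infinity. Centre the fast time at $t_j$. Along a subsequence, the processes converge locally uniformly to a constant $X\in\mathcal X$ and a bounded solution $Y$ of the frozen system on $\mathbb R$, with $Y(0)\notin\Gamma_X$. Let $u$ and $\bar u$ be the controls $u^*$ along $Y$ and $\bar Y$.

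Write $S=S_X$ and $\rho(y)=h(X,y,\nabla S(y))-\bar h(X)$, and put

$$
\begin{aligned}
\Lambda(y,u)&=\ell+\tfrac12|u|^2+p\cdot(f+b_1u)+\nabla S(y)\cdot(g+b_2u)-\bar h(X)\\
&=\rho(y)+\tfrac12\big|u-u^*(X,y,\nabla S(y))\big|^2 .
\end{aligned}
$$

By (c), $\Lambda$ is a nonnegative $C^2$ function that vanishes exactly along $(\bar y,\bar u)$.

*Step 1: a bounded solution of the frozen system on $\mathbb R$ with $\Lambda\equiv0$ is a translate of $\bar Y$.* Its state lies on the orbit of $\bar y$ and solves $y'=g+b_2u^*(X,y,\nabla S(y))$, as $\bar y$ does. After a translation, therefore, $(y,u)=(\bar y,\bar u)$. Then $(q-\bar q)'=-g_y^T(q-\bar q)$, and by (a) the only bounded solution of this equation is zero.

*Step 2: minimality of the limit.* Let $\tilde u-u$ be bounded with compact support. Let $\tilde y$ be the corresponding frozen trajectory that agrees with $y$ before this support. Add the same perturbation to the $j$th optimal control, and let $\Delta z$ be the resulting change in the state. Lemma 5.1 gives $|\Delta x|\le C\epsilon_j$. Assumption (a) then gives $|\Delta y|\le C(\epsilon_j+e^{-\alpha|\tau|})$.

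The co-state equation and an integration by parts show that the change in cost is

$$
\epsilon_j\int\big(\Delta H-H_z\cdot\Delta z\big)d\tau+O\big(|\Delta x|^2+\epsilon_j|\Delta z|^2\big)\Big|_{t=1}.
$$

Here $\Delta H$ is the change in $H$ with the co-state held fixed. The last term is $o(\epsilon_j)$, and the integrand is $O(|\Delta z|^2)$ outside the support of the perturbation. We may thus divide by $\epsilon_j$ and pass to the limit.

The limiting integrand differs from $\Lambda(\tilde y,\tilde u)-\Lambda(y,u)$ by the derivative of $q\cdot(\tilde y-y)-S(\tilde y)+S(y)$, which tends to zero at $\pm\infty$. By optimality,

$$
\int_{\mathbb R}\big(\Lambda(\tilde y,\tilde u)-\Lambda(y,u)\big)d\tau\ge0 .
$$

If the perturbation is supported in $[\tau_a,\tau_b]$, contraction after $\tau_b$ gives

$$
\int_{\tau_a}^{\tau_b}\Lambda(y,u)\,d\tau\le\int_{\tau_a}^{\tau_b}\Lambda(\tilde y,\tilde u)\,d\tau+C|\tilde y(\tau_b)-y(\tau_b)|. \tag{13}
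$$

*Step 3: comparison with the optimal regime.* We use a small change of speed, a familiar device in Aubry–Mather theory. On $[\tau_a,\tau_b]$ take $\tilde u(\tau)=\bar u(\omega(\tau-\tau_a))$, with $\omega$ near $1$. By (a),

$$
|\tilde y(\tau)-\bar y(\omega(\tau-\tau_a))|\le e^{-\alpha(\tau-\tau_a)}|y(\tau_a)-\bar y(0)|+C|\omega-1|. \tag{14}
$$

Since $\Lambda$ and its gradient vanish along $(\bar y,\bar u)$, (13) yields

$$
\int_{\tau_a}^{\tau_b}\Lambda(y,u)\,d\tau\le C\Big(|y(\tau_a)-\bar y(0)|^2+(\tau_b-\tau_a)|\omega-1|^2+|\tilde y(\tau_b)-y(\tau_b)|\Big). \tag{15}
$$

Taking $\omega=1$ shows that $\Lambda(y,u)$ is integrable on $\mathbb R$. By Step 1, every limit of translates of $Y$ towards $\pm\infty$ is a translate of $\bar Y$. We can therefore let $\tau_a\to-\infty$ and $\tau_b\to\infty$ with both $y(\tau_a)$ and $y(\tau_b)$ tending to $\bar y(0)$.

In the steady case keep $\omega=1$. In the oscillatory case choose $\omega=1+O(1/(\tau_b-\tau_a))$ so that $\omega(\tau_b-\tau_a)$ is a multiple of $T(X)$. By (14), the right side of (15) tends to zero. Thus $\Lambda(y,u)\equiv0$, and Step 1 contradicts $Y(0)\notin\Gamma_X$. ∎

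### C. Proof of Theorem 3.1

*Every minimiser is represented.* Apply Lemma 5.2 with $r'$ small. In the steady case, remove arcs of fast duration $\tau_\pm=\tau_1$ from the two ends of an optimal process.

In the oscillatory case, continuous dependence shows that the process meets $\Sigma$ within $Cr'$ of $\bar Y(X,0)$ at some time $\tau_-\in[\tau_1,\tau_1+\max T+1]$. Its next return is near $\bar Y(X,0)$, lies on $\Sigma$, and is within $r'$ of $\Gamma_X$. By transversality it is again within $Cr'$ of $\bar Y(X,0)$, for a suitable fixed $C$. Continue up to the last return in the interval covered by Lemma 5.2. The remaining arc has duration $\tau_+\in[\tau_1,\tau_1+\max T+1]$.

In both cases, let $\tau^*$ exceed the upper bound on $\tau_\pm$ by one. If $r'$ is small enough, the middle part of the process solves (7) on an interval $[0,L]$, with $|\xi|\le r/2$ and with $w$ in a fixed compact subset of the interior of $W$. Moreover, $L\ge c\log^2\epsilon$.

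Lemma 4.1(ii) and continuous dependence along the end arcs now give $(\theta,s)\in\Theta$, with $s=\epsilon L$, for which the endpoints of Section IV-C are within $O(\epsilon^M)$ of those of the optimal process. Hence

$$
\mathcal B(\theta,s,\epsilon)=O(\epsilon^M),\qquad \mathcal C(\theta,s,\epsilon)=V+O(\epsilon^M). \tag{16}
$$

When $t_0=0$, all conditions defining $\Theta$ hold with a margin independent of $\epsilon$. These points then lie in a compact subset of the interior of $\Theta$.

*Every nearly feasible point gives a control.* Let $(\theta,s)\in\Theta$, with $L=s/\epsilon\in\mathbb T$ and $L\ge c\log^2\epsilon$. Form a chain from the two end arcs and a middle part. In the steady case the middle part is $Z^M$. In the oscillatory case it consists of the arcs of (3) from $Z^M(k)$ to the next return, for $k=0,\dots,L-1$. Use the control $u=u^*$ along this curve.

By Lemma 4.1(i), the residuals and jumps total $O(L\epsilon^{M+1})=O(\epsilon^M)$. Whenever $\mathcal B$ is small, Lemma 5.1 gives

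$$
V\le J_{\mathbf P}(u)\le\mathcal C(\theta,s,\epsilon)+C|\mathcal B(\theta,s,\epsilon)|+O(\epsilon^M). \tag{17}
$$

*Conclusion.* Take $M=N+2$. By (16), problem (5) is feasible for small $\epsilon$, and $V^N\le V+O(\epsilon^{N+2})$. Since $t_+-t_-\le C(s+\epsilon)$, every feasible point satisfies $s/\epsilon\ge c\log^2\epsilon$. Applying (17) to a minimiser of (5) gives a control $u^N$ with

$$
V\le J_{\mathbf P}(u^N)\le V^N+O(\epsilon^{N+1}).
$$

This proves both estimates.

Finally, let $t_0=0$ and let $(\theta,s)$ satisfy (16). For another small parameter $\tilde\epsilon$, round $s$ down to $\tilde\epsilon\mathbb T$ and apply (17). Since $\mathcal B$ and $\mathcal C$ are Lipschitz,

$$
V(\tilde\epsilon)\le V(\epsilon)+C(\epsilon+\tilde\epsilon).
$$

Exchanging $\epsilon$ and $\tilde\epsilon$ shows that $V_0$ exists and that $|V(\epsilon)-V_0|\le C\epsilon$. ∎

### D. The reduced system in the oscillatory case

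Let $T(X,e)$ be the period of the frozen orbit through $\hat Y$, and let $I(X,e)=\oint q\cdot dy$ be its action. For any variation of $(X,e)$,

$$
\delta I=\oint(\delta q\cdot y'-\delta y\cdot q')\,d\tau=\oint(\delta e-h_X\cdot\delta X)\,d\tau .
$$

Thus $I_e=T>0$. On $W$, taken small enough, we may write $e=K(X,I)$. Then $K_I=1/T$, and $K_X$ is the mean of $h_X$ over the orbit. On $W_*$ we have $I=\oint dS_X=0$.

The vector $\Phi(w,0,0)$ is the integral over one period of the slow velocities in (3), divided by $\epsilon$. Since $\ell+\frac12|u^*|^2=h-p\cdot h_p-q\cdot h_q$, system (8) becomes

$$
\frac{dx}{dt}=K_p,\quad \frac{dp}{dt}=-K_x,\quad \frac{dI}{dt}=0,\quad
\frac{dv}{dt}=K-p\cdot K_p-IK_I,\quad \frac{d\sigma}{dt}=K_I. \tag{18}
$$

The third equation, the classical adiabatic invariance of the action, follows from the first two and $de/dt=K_t$.

**Lemma 5.3.** *$K_{II}(X,0)<0$ for all $X\in\mathcal X$.*

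*Proof.* Since $K_{II}=-T_e/T^3$, we must show that $T_e>0$. In the canonical coordinates $y$ and $\zeta=q-\nabla S(y)$, the frozen Hamiltonian is

$$
\bar h+\rho(y)+\zeta\cdot a(y)-\tfrac12|b_2^T\zeta|^2,\qquad a=g+b_2u^*(X,y,\nabla S(y)).
$$

On $\Gamma_X$ we have $\zeta=0$, $\rho_y=0$ and $\rho_{yy}\ge0$. The derivative $(\delta y,\delta\zeta)$ of the periodic solution with respect to $e$ satisfies

$$
\delta y'=a_y\delta y-b_2b_2^T\delta\zeta,\qquad
\delta\zeta'=-\rho_{yy}\delta y-a_y^T\delta\zeta,\qquad
\delta\zeta\cdot\bar y'=1.
$$

Also $\delta\zeta(T)=\delta\zeta(0)$ and $\delta y(T)=\delta y(0)-T_e\bar y'(0)$. Integrating $(\delta\zeta\cdot\delta y)'$ over one period gives

$$
T_e=\int_0^T\big(\delta y\cdot\rho_{yy}\delta y+|b_2^T\delta\zeta|^2\big)d\tau\ge0 .
$$

If $T_e=0$, then $\rho_{yy}\delta y=0$ and $b_2^T\delta\zeta=0$, so $\delta\zeta'=-g_y^T\delta\zeta$. By (a), a periodic solution of this equation vanishes. This contradicts $\delta\zeta\cdot\bar y'=1$. ∎

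### E. Proof of Theorem 3.3

Append the transversality conditions to $\mathcal B$ by setting

$$
\hat{\mathcal B}=\big(\mathcal B,\ \ p_+-\nabla\pi_0(x_+)-\epsilon\nabla_x\pi_1(z_+),\ \ q_+-\nabla_y\pi_1(z_+)-\eta\big).
$$

This map has as many components as $\theta$, and the points representing optimal processes satisfy $\hat{\mathcal B}=O(\epsilon^M)$.

Call $(\theta,s)\in\Theta$ a *limit extremal* if $\hat{\mathcal B}(\theta,s,0)=0$ and its reduced solution lies in $W_*$. By Lemmas 4.1 and 5.2, every accumulation point of the representing points as $\epsilon\to0$ is a limit extremal.

*Step 1: the exceptional set.* Consider three maps between spaces of equal dimension:

1. $x_1\mapsto x(0)$, where (18) is solved backwards with $I=0$, $x(1)=x_1$ and $p(1)=\nabla\pi_0(x_1)$;
2. $(a_-,\tau_-)\mapsto y_-$, at $\epsilon=0$ and for a fixed reduced solution;
3. $(a_+,\tau_+)\mapsto q_+-\nabla_y\pi_1(z_+)$, under the same conditions.

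Call $(z_0,\eta)$ *exceptional* if one of these maps has a singular derivative at one of its limit extremals. The exceptional set is closed because $\Theta$ is compact.

By Sard's theorem, almost every $x_0$ is a regular value of the first map. For such $x_0$, compactness leaves only finitely many reduced solutions to consider. Sard's theorem for the other two maps and Fubini's theorem show that the exceptional set has measure zero.

Fix nonexceptional data. The limit extremals are isolated and form a compact set. Hence the representing points have finitely many accumulation points $(\theta_i,s_i)$. They lie in the interior of $\Theta$, and $\mathcal C(\theta_i,s_i,0)=V_0$.

*Step 2: changing the number of cycles has a quadratic cost.* Fix $i$. Since the first map is nonsingular, for small $I$ system (18) has a unique nearby solution with

$$
x(0)=x_0,\qquad v(0)=0,\qquad p(1)=\nabla\pi_0(x(1)).
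$$

Put $s(I)=\int_0^1K_I\,dt$ and $\mathcal V(I)=v(1)+\pi_0(x(1))$. By (18),

$$
\mathcal V(I)+Is(I)=\int_0^1\Big(K-p\cdot\frac{dx}{dt}\Big)dt+\pi_0(x(1)).
$$

When the right side is differentiated in $I$, the variations of $x$ and $p$ cancel and $s(I)$ remains. Therefore

$$
\frac{d\mathcal V}{dI}=-I\frac{ds}{dI}. \tag{19}
$$

The same identity holds on a short interval $[1-\vartheta,1]$ with the value of $x$ prescribed at its left end. On that interval the derivatives of $x$ and $p$ in $I$ are $O(\vartheta)$. By Lemma 5.3, the corresponding derivative of $s$ is

$$
\int_{1-\vartheta}^1K_{II}\,dt+O(\vartheta^2)<0
$$

for a small fixed $\vartheta$. Consequently, switching at time $1-\vartheta$ from the solution with action $I$ to the solution with action $0$ and the same $x$ lowers the cost by at least $cI^2$.

For each of these two reduced arcs, form the middle part of a chain as in Section V-C, with $a_\pm=0$ and with its length in $\sigma$ rounded down to $\epsilon\mathbb Z$. Join the two parts. The resulting chain has defect $O(\epsilon)$, since bounded errors in $y$ carry the weight $\epsilon$. Lemma 5.1, with $\epsilon\to0$, gives

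$$
\mathcal V(0)=V_0\le\mathcal V(I)-cI^2 .
$$

By (19), $ds/dI<0$ at $I=0$.

*Step 3: the branches.* The derivative $\partial_\theta\hat{\mathcal B}(\theta_i,s_i,0)$ is block triangular. Two of its diagonal blocks are the derivatives of the second and third maps in Step 1. The remaining block is the derivative in $w^\circ$ of

$$
\big(t_-,\ x_-,\ v_-,\ t_+,\ p_+-\nabla\pi_0(x_+)\big).
$$

Since the first map is nonsingular, the kernel of the derivative of this vector in $(w^\circ,s)$ is spanned by the tangent to the family in Step 2. The $s$-component of that tangent is nonzero. Hence the remaining block is also invertible.

The implicit function theorem gives smooth solutions $\theta_i(s,\epsilon)$ of $\hat{\mathcal B}=0$ for $|s-s_i|\le\delta$ and small $\epsilon$. Put

$$
\Psi_i(s,\epsilon)=\mathcal C(\theta_i(s,\epsilon),s,\epsilon).
$$

The number $\delta$ can be chosen at $\epsilon=0$, independently of $M$. The Taylor coefficients $\Psi_{ij}(s)$, $j\le M$, are also independent of $M$.

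By (17), $V\le\Psi_i(\epsilon L,\epsilon)+O(\epsilon^M)$ for every integer $L$ with $|\epsilon L-s_i|\le\delta$. Conversely, for small $\epsilon$, a point $(\theta,s)$ representing an optimal process is close to some $(\theta_i,s_i)$. It then satisfies $\theta=\theta_i(s,\epsilon)+O(\epsilon^M)$, so $V=\Psi_i(s,\epsilon)+O(\epsilon^M)$ by (16). This proves (6).

*Step 4: the second-order term.* We have $\Psi_i(s(I),0)=\mathcal V(I)$, so (19) gives $\partial_s\Psi_i=-I$ at $\epsilon=0$. Hence

$$
\partial_s\Psi_i(s_i,0)=0,\qquad \kappa_i:=\partial_s^2\Psi_i(s_i,0)=-\Big(\frac{ds}{dI}(0)\Big)^{-1}>0 .
$$

After decreasing $\delta$, the function $\Psi_i(\cdot,\epsilon)$ is strongly convex. It has its minimum at a point $s_i+\beta_i\epsilon+O(\epsilon^2)$, with value $V_0+\epsilon V_{1i}+\epsilon^2c_i+O(\epsilon^3)$. Restricting $s$ to $\epsilon\mathbb Z$ adds

$$
\tfrac12\kappa_i\epsilon^2\operatorname{dist}(s_i/\epsilon+\beta_i,\mathbb Z)^2+O(\epsilon^3).
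$$

Keeping the $J$ indices for which $V_{1i}$ is least gives (2).

The minimum in (2) equals $\min_ic_i$ for arbitrarily small $\epsilon$. On the other hand, for each $i$, the values of $1/\epsilon$ with $\operatorname{dist}(s_i/\epsilon+\beta_i,\mathbb Z)\le1/(4J)$ have density $1/(2J)$. There are therefore arbitrarily small $\epsilon$ for which the minimum is at least $\min_ic_i+\min_i\kappa_i/(32J^2)$. Thus it has no limit. The last assertion follows because a bounded finite sum of real powers of $\epsilon$ has a limit at zero. ∎

### F. Proof of Theorem 3.4

(a) In the steady case, the $(x,p)$ equations of (8) are Hamiltonian with $K(X)=h(X,\hat Y)$. Fix $\tau_\pm=\tau_1$ and repeat Step 1 above, with $a_\pm\in\mathbb R^n$ as the variables of the two layer maps. For nonexceptional data, the derivative of $\hat{\mathcal B}$ in $(w^\circ,s,a_-,a_+)$ is block triangular. It is invertible because the three maps are nonsingular.

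As in Step 3, we obtain finitely many smooth functions $\Psi_i(\epsilon)$ with $V=\min_i\Psi_i+O(\epsilon^M)$. Their Taylor coefficients of order at most $M$ do not depend on $M$. The lexicographically least of the resulting series is the expansion of $V$.

(b) For analytic data, $\Theta$ and the graph of $\epsilon\mapsto V^N(\epsilon)$ are defined by analytic inequalities on compact sets and quantifiers over bounded real variables. There is no integer constraint. Hence $V^N$ is a bounded subanalytic function, and it has a convergent Puiseux series for small $\epsilon>0$ [18].

For $N'>N$ we have $V^{N'}-V^N=O(\epsilon^{N+1})$. The two series therefore have the same terms with exponent below $N+1$, and there are finitely many such terms. As $N$ increases, these terms form an asymptotic expansion of $V$. Its nonzero exponents are at least $1$, because $V=V_0+O(\epsilon)$. ∎

## VI. Dual construction

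We prove Theorem 3.2 by mollifying an approximate value function, a standard way of producing subsolutions of a Hamilton–Jacobi equation. The two inequalities are instances of (4). When $\epsilon$ is too large for the constructions to apply, we may take $u^N=0$ and $\varphi^N=0$. It remains to estimate the gap for small $\epsilon$.

On $[0,1]\times\Omega$, let $\tilde V=V^{2N+2}$ for $t\le1-\epsilon\log^2\epsilon$, and let $\tilde V=V$ for larger $t$. The value of (5) is lower semicontinuous in $(t_0,z_0)$, so $\tilde V$ is measurable. By Theorem 3.1, $|\tilde V-V|\le C\epsilon^{2N+3}$.

Let $\varrho$ be a smooth probability density with compact support in $(0,1)\times\{|\zeta|<1\}$. Put $\delta=\epsilon^{N+1}$. For $t\in[0,1]$ and $z$ near $\Omega_0$, define

$$
\varphi^N(t,z)=\int\tilde V\big((1-\delta)t+\delta\sigma,\ z+\delta\zeta\big)\,\varrho(\sigma,\zeta)\,d\sigma\,d\zeta .
$$

Let $\psi$ be the same average of $V$. Differentiating the kernel shows that $\varphi^N-\psi$ and its first derivatives are $O(\epsilon^{2N+3}/\delta)=O(\epsilon^{N+2})$. By (12), $E_\epsilon^{-1}\psi_z$ is bounded. It follows that

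$$
J_{\mathbf D}(\varphi^N)=J_{\mathbf D}(\psi)+O(\epsilon^{N+1}).
$$

Again by (12), $V$ is differentiable almost everywhere, and $V_t$ and $E_\epsilon^{-1}V_z$ are uniformly bounded. At each interior point of differentiability, dynamic programming with constant controls gives

$$
V_t+h(t,z,E_\epsilon^{-1}V_z)\ge0 .
$$

The function $h$ is locally Lipschitz in $(t,z)$ and concave in $\chi$. Averaging and applying Jensen's inequality therefore gives

$$
\psi_t+h(t,z,E_\epsilon^{-1}\psi_z)\ge-C\delta\qquad\text{on }[0,1]\times\Omega_0 .
$$

Also $|\psi-V|\le C\delta$ and $V(1,z,\epsilon)=\pi(z)$. Hence $J_{\mathbf D}(\psi)\ge V(\epsilon)-C\delta$. Together with the estimate for $J_{\mathbf P}(u^N)$ in Theorem 3.1, this completes the proof. ∎

## VII. Examples

Both examples have analytic data and $\eta=0$. They satisfy (a), and they satisfy (b) by Remark 1.

### A. Example 1: a fractional power

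Take

$$
\frac{dx}{dt}=y,\qquad \epsilon\frac{dy}{dt}=-y+u,\qquad z_0=(0,1),\qquad J_{\mathbf P}=\frac12\int_0^1u^2dt+\cos x(1).
$$

Here $h=py-qy-q^2/2$. With $S=-y^2/2$ we get $\rho=(y+p)^2/2$. The frozen equilibrium $(y,q)=(-p,p)$ has eigenvalues $\pm1$, so this is the steady case.

Solving the state equation gives

$$
x(1)=\epsilon(1-e^{-1/\epsilon})+\int_0^1\big(1-e^{-(1-t)/\epsilon}\big)u\,dt .
$$

Up to exponentially small terms, therefore,

$$
V(\epsilon)=\min_{x_1}\Big[\frac{(x_1-\epsilon)^2}{2-3\epsilon}+\cos x_1\Big]=1-\tfrac34\,6^{1/3}\epsilon^{4/3}+O(\epsilon^{5/3}).
$$

Thus Theorem 3.4(b) cannot be stated with integer exponents.

### B. Example 2: a whole number of cycles

Identify $\mathbb R^2$ with $\mathbb C$, let $\omega(t)>0$ be analytic, and take

$$
\epsilon\frac{dy}{dt}=(-1+i\omega(t))y+u,\qquad y_0=1,\qquad
\ell=\tfrac32-\sqrt{2+2|y|^2},\qquad \pi=-\epsilon\operatorname{Re}y .
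$$

With $S=-|y|^2/2$ we find $\bar h=0$ and

$$
\rho(y)=\tfrac12\big(\sqrt{1+|y|^2}-\sqrt2\big)^2 .
$$

The optimal regime is $\bar y=e^{i\omega\tau}$. In a rotating frame the frozen system is $y''=\nabla\rho(y)$, so the Floquet multipliers are $1,1,e^{\pm T/\sqrt2}$. This is the oscillatory case.

Eliminating $u$ gives

$$
J_{\mathbf P}+\epsilon=\int_0^1\Big(\rho(y)+\tfrac12\Big|\epsilon\frac{dy}{dt}-i\omega y\Big|^2\Big)dt+\frac\epsilon2|y(1)-1|^2 . \tag{20}
$$

Put $\bar\omega=\int_0^1\omega\,dt$. Among paths on the unit circle that make exactly $L$ turns, the least value of (20) is $\frac12(2\pi\epsilon L-\bar\omega)^2$. Hence (20) is $O(\epsilon^2)$ at a minimiser.

The integrand is at least $\epsilon\sqrt{2\rho}\,\big|d|y|/dt\big|$. It follows that a minimiser has $|y|=1+O(\sqrt\epsilon)$ throughout. The terminal term shows that its total angle lies within $O(\sqrt\epsilon)$ of $2\pi\mathbb Z$. Applying the Cauchy–Schwarz inequality to the angular part of (20), we obtain

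$$
V(\epsilon)=-\epsilon+2\pi^2\epsilon^2\operatorname{dist}\Big(\frac{\bar\omega}{2\pi\epsilon},\mathbb Z\Big)^2+O(\epsilon^{5/2}).
$$

This exhibits the oscillating coefficient in (2) directly. Setting $\epsilon=0$ in the dynamics would give the strictly positive value $\int_0^1\min_y\big(\rho(y)+\frac12\omega^2|y|^2\big)dt$, whereas the true limit is zero.

## VIII. Conclusion

Under assumptions (a)–(d), a nonconvex SPOC problem has upper and lower bounds of every order, obtained from a reduced problem of fixed dimension. For almost all boundary data, its value has a power series expansion exactly when the optimal fast regime is steady. When the regime is periodic, the number of cycles must be kept as an integer variable, and doing so recovers every order.

The results do not cover switching between competing fast regimes, regimes that are not hyperbolic, or control and state constraints. We also make no claim about computational cost. Problem (5) is a global minimisation, and evaluating $J_{\mathbf D}$ requires a global minimisation over the state at each time.
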